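# Exponential Stabilization by Nearest-Action Control: Counterexamples to a Weak-Sector Criterion and a Short Proof of a Corrected One

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines the input-to-state stability theorem that Almuzakki, Jayawardhana, Tanwani and Vakis state under a *weak* sector condition, together with their applications of it to nearest-action control. The theorem and the three main stabilization results are false as stated, already for plants with two states and two inputs, so they cannot be proved at full strength. We give a short proof of a corrected theorem for controllable and observable plants satisfying a strict positive realness condition. Either the classical sector condition is restored, or the weak one is kept and the upper gain in the frequency test is made infinite. The proof extends the trajectory at both ends and applies Plancherel's identity once. For a finite upper gain, the classical sector condition is necessary if all plants passing the test are to be stable. Finally, we determine exactly which tests with a finite positive upper gain guarantee exponential practical stability for uniformly extended actions, and exponential stability for logarithmically extended ones.

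## 1. Introduction

An actuator assembled from pumps or thrusters may be able to act in only a few directions and at prescribed levels. Nearest-action control (NAC) then applies the available action closest to the desired one. It was used for practical stabilization of passive systems in [2] and combined with switching in [3]. In [1], each direction carries uniformly or logarithmically spaced levels, with the aim of exponential convergence.

Such laws belong to quantized control, where logarithmic quantizers are commonly treated as sector-bounded nonlinearities [4, 5]; see [6] for recent work on direction–magnitude quantizers. The closest stability result is the input-to-state stability (ISS) circle criterion of Jayawardhana, Logemann and Ryan [7, Theorem 3.4]. Results of this type are usually proved in one of two ways. One combines exponential weighting with a small-gain estimate, which needs a sector of finite width. The other obtains a Lyapunov function from the Kalman–Yakubovich–Popov (KYP) lemma [8, 9].

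Theorem 1 of [1] asserts that the criterion of [7] remains true when only the component of the nonlinearity along the output is constrained. Propositions 2–4 of [1], its main results on NAC, are deduced from this. **These four statements are false**, the last one after correcting a misprint that makes it vacuous. We therefore prove corrected statements, together with converses showing that, for a finite upper gain, the corrections cannot be weakened. All references to [1] concern its arXiv text of December 2024.

The corrected ISS estimate is not new: it is the circle criterion of [7] for a finite upper gain, and a form of the passivity theorem for an infinite one. Our proof covers both cases at once, without a small-gain theorem, the KYP lemma or a Lyapunov function. Its ingredients are classical. Exponential weighting is used as in [7], and the integral inequality is of Popov's type [10]. Extending a trajectory into the past and the future is the idea behind Willems' required supply and available storage [11]. Extracting energy by output feedback follows Hill and Moylan [12]. Our necessity argument is an elementary relative of the converse small-gain theorems [13].

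Section 2 fixes the setting and proves the ISS theorem and its converse. Section 3 treats NAC, Section 4 contains the counterexamples, and Section 5 concludes.

## 2. Preliminaries and Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb C_+$ for the open right half-plane, and $k^+=\max\{k,0\}$. We set $1/\infty=0$. A real rational matrix $H$ is *positive real* if it has no poles in $\mathbb C_+$ and $H+H^*\succeq0$ there. It is *strictly positive real* (SPR) if $H(s-\varepsilon)$ is positive real for some $\varepsilon>0$, as in [8].

### 2.1. Sector conditions, ISS and practical stability

Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. Inputs are locally integrable, and differential equations hold almost everywhere. Put $G(s)=C(sI-A)^{-1}B$. For $k\in\mathbb R$, the transfer function from $u+ky$ to $y$ is $G_k:=G(I+kG)^{-1}$.

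The loop is closed by
$$u(t)\in\Delta(t)-\Psi(y(t)),\tag{2}$$
where $\Psi$ is set-valued and $\Delta$ is measurable and locally essentially bounded. The desired estimate is
$$\|x(t)\|\le c_1e^{-\varepsilon t}\|x(0)\|+c_2\|\Delta_{[0,t]}\|_\infty ,\tag{3}$$
with positive constants independent of the solution and of $\Delta$. An unforced loop is *globally exponentially practically stable* with radius $\omega$ ($\omega$-GEPS) if its maximal solutions are global and satisfy (3) with $\omega$ as the last term. It is *globally exponentially stable* (GES) if $\omega=0$.

Fix $-\infty<k_1<k_2\le\infty$ and define
$$\mu:=\frac1{k_2-k_1},\qquad S(y):=\{k_1y+p:\ \mu\|p\|^2\le\langle p,y\rangle\}.$$
The set $S(y)$ is closed and convex, and $S(-y)=-S(y)$.

- If $k_2<\infty$, put $k=(k_1+k_2)/2$ and $r=(k_2-k_1)/2$. Then $v\in S(y)$ means $\|v-ky\|\le r\|y\|$. This is the classical sector condition $\langle v-k_1y,v-k_2y\rangle\le0$.
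- If $k_2=\infty$, then $v\in S(y)$ means $\langle v,y\rangle\ge k_1\|y\|^2$.

We use the following assumptions.

- **(A0)** $(A,B)$ is controllable and $(A,C)$ is observable.
- **(A1)** $H:=\mu I+G_{k_1}$ is SPR.

For finite $k_2$ we have $H=\mu Z$ with $Z:=(I+k_2G)(I+k_1G)^{-1}$. Thus (A1) says that $G_{k_1}\in H^\infty$ and $Z$ is SPR. Theorem 1 of [1] claims (3) from these assumptions and the weak sector condition
$$k_1\|y\|^2\le\langle v,y\rangle\le k_2\|y\|^2\qquad\text{for all } y \text{ and all } v\in\Psi(y).\tag{4}$$

**Remark 1.** In [1], strict positive realness means only $Z+Z^*\succ0$ on $\mathbb C_+$. This is insufficient even for $m=1$. The plant $\dot x=-x-u$, $y=x$ with $[k_1,k_2]=[0,1]$ has $Z=s/(s+1)$, yet $\Psi(y)=y$ gives $\dot x=0$. We therefore use the standard definition. The counterexamples of Section 4 satisfy both definitions.

### 2.2. The corrected stability theorem

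Along a trajectory of (1), set
$$w:=u+k_1y,\qquad \zeta:=y+\mu w .$$
The transfer function from $w$ to $\zeta$ is $H$. Under (A1), fix $\varepsilon>0$ such that $H$ has no poles in $\operatorname{Re}s\ge-\varepsilon$ and $H+H^*\succeq0$ there.

**Lemma 1.** *Assume (A0) and (A1). There are $a,b>0$ such that, for every $T\ge0$ and every trajectory with $w\in L^2(0,T)$,*
$$a\,e^{2\varepsilon T}\|x(T)\|^2\le b\|x(0)\|^2+\int_0^Te^{2\varepsilon t}\langle w,\zeta\rangle\,dt.\tag{5}$$
*If $\mu=0$, it suffices that $w\in L^1(0,T)$.*

*Proof.* Output feedback preserves controllability and observability. We use these properties to extend the trajectory at both ends.

On $[-1,0]$, steer the state from $0$ to $x(0)$ with the input $w$ of least $L^2$ norm. This input is linear in $x(0)$, so for a fixed $b>0$,
$$\int_{-1}^0e^{2\varepsilon t}\langle w,\zeta\rangle\,dt\le b\|x(0)\|^2 .$$

On $[T,T+1]$, apply the feedback $w=-y/(1+\mu)$, so that $\zeta=-w$. The observability Gramian of this autonomous loop is positive definite. Hence, for a fixed $a>0$,
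$$\int_T^{T+1}e^{2\varepsilon t}\langle w,\zeta\rangle\,dt\le-\frac{e^{2\varepsilon T}}{(1+\mu)^2}\int_T^{T+1}\|y\|^2dt\le-a\,e^{2\varepsilon T}\|x(T)\|^2 .$$

Put $w=0$ outside $[-1,T+1]$, and let $f$ be the Fourier transform of $e^{\varepsilon t}w$. The extended trajectory starts from rest and $H(s-\varepsilon)$ is stable, so $e^{\varepsilon t}\zeta$ has transform $H(i\nu-\varepsilon)f(\nu)$. Plancherel's identity gives
$$\int_{-1}^{T+1}e^{2\varepsilon t}\langle w,\zeta\rangle\,dt=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big(f^*H(i\nu-\varepsilon)f\big)\,d\nu\ge0 .$$
These three displays give (5). If $\mu=0$ and $x(0)$ is fixed, both sides of (5) are continuous in $w\in L^1(0,T)$, so the last claim follows by density. ∎

**Theorem 1.** *Let $-\infty<k_1<k_2\le\infty$, and assume (A0) and (A1). There are $c_1,c_2,\varepsilon>0$ such that, for all $T,d\ge0$, every trajectory of (1) with $\operatorname{dist}(-u,S(y))\le d$ almost everywhere on $[0,T]$ satisfies*
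$$\|x(T)\|\le c_1e^{-\varepsilon T}\|x(0)\|+c_2d .$$
*In particular, if $\Psi(y)\subseteq S(y)$ for all $y$, then every solution of (1)–(2) satisfies (3) on its interval of existence.*

*Proof.* At almost every time, $w=h-p$ with $\|h\|\le d$ and $\sigma:=\langle p,y\rangle-\mu\|p\|^2\ge0$. If $\mu>0$, then $\|w\|\le d+\|y\|/\mu$, so Lemma 1 applies for every $\mu\ge0$. Since $\|y-2\mu p\|^2=\|y\|^2-4\mu\sigma\le\|y\|^2$,
$$\langle w,\zeta\rangle=\langle h,y-2\mu p\rangle+\mu\|h\|^2-\sigma\le d\|y\|+\mu d^2 .$$
Let $M=\max_{0\le t\le T}e^{\varepsilon t}\|x(t)\|$ and $D=de^{\varepsilon T}$. Applying (5) at a time where the maximum is attained gives
$$aM^2\le b\|x(0)\|^2+\frac{\|C\|}{\varepsilon}MD+\frac{\mu}{2\varepsilon}D^2 .$$
Solving this quadratic inequality, we obtain
$$e^{\varepsilon T}\|x(T)\|\le M\le\sqrt{\frac ba}\,\|x(0)\|+\Big(\frac{\|C\|}{a\varepsilon}+\sqrt{\frac{\mu}{2a\varepsilon}}\Big)D .$$
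Divide by $e^{\varepsilon T}$. For (3), take $d=\|\Delta_{[0,T]}\|_\infty$. ∎

The case $k_2=\infty$ shows that the weak condition (4), and indeed its lower half alone, gives (3) when (A0) holds and $G(I+k_1G)^{-1}$ is itself SPR.

**Remark 2.** Forward completeness needs some regularity of $\Psi$. We use the standard existence theorem for differential inclusions [14]. If $\Psi$ is upper semicontinuous with nonempty compact convex values, then (1)–(2) has a solution from every initial state, and a maximal solution with a bounded interval of existence is unbounded. For such $\Psi$, estimate (3) makes every maximal solution global.

### 2.3. Necessity of the sector condition

The next lemma is used only to verify (A1) for the plants that we construct.

**Lemma 2.** *Let $k_2<\infty$, $G_k\in H^\infty$ and $r\|G_k\|_{H^\infty}<1$. Then (A1) holds, with $Z+Z^*\succ0$ on $\mathbb C_+$, for $[k_1,k_2]$ and for each of its nondegenerate closed subintervals.*

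*Proof.* Since $E:=rG_k$ is stable and strictly proper, the bound $\|E(s)\|<1$ persists on some half-plane $\operatorname{Re}s>-\varepsilon$. There $Z=(I+E)(I-E)^{-1}$. For $\xi=(I-E)\chi\ne0$ we get $\operatorname{Re}\xi^*Z\xi=\|\chi\|^2-\|E\chi\|^2>0$.

A subinterval with centre $k'$ and radius $r'$ satisfies $|k'-k|+r'\le r$. With $\gamma=\|G_k\|_{H^\infty}$, the identity $G_{k'}=G_k(I+(k'-k)G_k)^{-1}$ gives
$$r'\|G_{k'}\|_{H^\infty}\le\frac{r'\gamma}{1-|k'-k|\gamma}<1 ,$$
so the first part applies. ∎

**Proposition 1.** *Let $k_2<\infty$ and $v_0\notin S(y_0)$. Some plant satisfying (A0) and (A1) has a state $x_0\ne0$ with $Ax_0=Bv_0$ and $Cx_0=y_0$. Consequently, a map $\Psi$ yields (3) for every plant satisfying (A0) and (A1) if and only if $\Psi(y)\subseteq S(y)$ for all $y$.*

*Proof.* Put $w_0=ky_0-v_0$, so that $\|w_0\|>r\|y_0\|$. If $y_0\ne0$, let $B$ be a positive multiple of an orthogonal matrix with $Bw_0=y_0$, and consider
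$$\dot x=-x+B(u+kx),\qquad y=x .\tag{6}$$
This plant satisfies (A0). It has $G_k=B/(s+1)$ and $r\|B\|<1$, so Lemma 2 gives (A1). Take $x_0=y_0$.

If $y_0=0$, then $v_0\ne0$, and we use $\ddot\xi+2\dot\xi+\xi=u+ky$, $y=\dot\xi/r$. This realization is minimal, and $rG_k=s(s+1)^{-2}I$ has $H^\infty$ norm $1/2$. Take $x_0=(\xi,\dot\xi)=(-v_0,0)$.

If $v_0\in\Psi(y_0)$, the constant solution $x_0$ violates (3) with $\Delta=0$. The other implication is Theorem 1. ∎

### 2.4. Nearest-action control

Let $\mathcal U=\{u_1,\dots,u_N\}\subset\mathbb R^m$ consist of unit vectors satisfying the following assumption.

- **(A2)** $0\in\operatorname{int}\operatorname{conv}\mathcal U$.

Put $\eta(z)=\max_i\langle z,u_i\rangle$. By (A2) and compactness, there is an angle $\theta\in[0,\pi/2)$ with
$$\cos\theta=\min_{\|z\|=1}\eta(z).$$

Let $\mathcal Q\subset[0,\infty)$ be a closed set of levels containing $0$, and let $Q(\eta)$ be the set of levels nearest to $\eta$. Let $\phi(z)$ be the set of actions $qu_i$, $q\in\mathcal Q$, nearest to $z$. Minimizing $\|z-qu_i\|^2=\|z\|^2-2q\langle z,u_i\rangle+q^2$ first over $i$ and then over $q$ recovers the decomposition observed in [1]:
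$$\phi(z)=\{qu_i:\ \langle z,u_i\rangle=\eta(z),\ q\in Q(\eta(z))\}.\tag{7}$$

The *NAC loop* is (1) with $u\in\operatorname{conv}\phi(-y)$. It includes all tie-breaking rules and their sliding motions. The map $\phi$ is locally bounded, with nonempty values and closed graph, so Remark 2 applies to $\operatorname{conv}\phi$.

## 3. Absolute Stability Analysis of Nearest-Action Control

Throughout this section, (A2) holds and $k_2>0$. Then $v\in S(z)$ is equivalent to $\langle v-k_1z,\ z-v/k_2\rangle\ge0$. The analysis reduces to the scalar inequality
$$(\kappa-k_1)\Big(1-\frac\kappa{k_2}\Big)\ge k_1^+\tan^2\theta .\tag{8}$$

**Proposition 2.** *Assume (A2) and $k_2>0$.*

*(a) Let $0<\kappa_1\le\kappa_2$ and $d\ge0$ satisfy*
$$\kappa_1\eta-d\le q\le\kappa_2\eta+d\qquad\text{for all }\eta\ge0,\ q\in Q(\eta).$$
*If (8) holds at $\kappa_1$ and $\kappa_2$, then the NAC loop of every plant satisfying (A0) and (A1) is $c_2d$-GEPS, with the constants of Theorem 1.*

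*(b) Let $k_2<\infty$. Suppose that (8) fails at some $\kappa$ for which $\kappa\eta\in Q(\eta)$ for arbitrarily large $\eta$. Then the NAC loop of some plant satisfying (A0) and (A1) has an unbounded set of equilibria, and so is not $\omega$-GEPS for any $\omega$.*

*Proof.* Write $z=\eta u_i+z^\perp$, where $\eta=\eta(z)=\langle z,u_i\rangle$. Then $\|z^\perp\|\le\eta\tan\theta$, and $v=\kappa\eta u_i$ satisfies
$$\langle v-k_1z,\ z-v/k_2\rangle=(\kappa-k_1)\Big(1-\frac\kappa{k_2}\Big)\eta^2-k_1\|z^\perp\|^2 .\tag{9}$$

(a) The left side of (8) is concave in $\kappa$, so (8) holds on $[\kappa_1,\kappa_2]$. By (9), $\kappa\eta u_i\in S(z)$ for all these $\kappa$. By (7), each point of $\phi(z)$ is within distance $d$ of such a vector. Since $S(z)$ is convex, all of $\operatorname{conv}\phi(z)$ is within distance $d$ of $S(z)$. Take $z=-y$ and apply Theorem 1 and Remark 2.

(b) Choose $z_0=u_i+z_0^\perp$ with $\eta(z_0)=\langle z_0,u_i\rangle=1$. Take $\|z_0^\perp\|=\tan\theta$ if $k_1>0$, and $z_0^\perp=0$ otherwise. By (9), $\kappa u_i\notin S(z_0)$. Proposition 1 gives a plant and $x_0\ne0$ with $Cx_0=z_0$ and $Ax_0=\kappa Bu_i$. By (7), the pair $x=-\eta x_0$, $u=\kappa\eta u_i$ is an equilibrium of the NAC loop whenever $\kappa\eta\in Q(\eta)$. ∎

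**Remark 3.** In the setting of [1, Lemma 3 and Proposition 2], there is a least positive level $q_1$, and nonzero nearest levels satisfy $\kappa_1\eta\le q\le\kappa_2\eta$. Part (a) then applies with $d=\kappa_1q_1/2$, and with $[k_1,k_2]$ equal to either $[0,\kappa_2]$ or $[\kappa_1\cos^2\theta,\infty]$. The choice $[\alpha\kappa_1,\kappa_2]$, $\alpha\in(0,1]$, made in [1] violates (8) at $\kappa_2$ whenever $\theta>0$.

### 3.1. Practical stabilization with uniform levels

**Proposition 3.** *Assume (A2) and $k_2>0$, and let $\mathcal Q=\lambda\mathbb Z_{\ge0}$ with $\lambda>0$. If (8) holds at $\kappa=1$, then the NAC loop of every plant satisfying (A0) and (A1) is $(c_2\lambda/2)$-GEPS, with $c_1,c_2,\varepsilon$ independent of $\lambda$. If (8) fails at $\kappa=1$ and $k_2<\infty$, the loop of some such plant has an unbounded set of equilibria.*

*Proof.* Nearest levels satisfy $|q-\eta|\le\lambda/2$, and $\eta\in Q(\eta)$ for every $\eta\in\mathcal Q$. Apply Proposition 2. ∎

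**Remark 4.** Proposition 3 of [1] uses $k_1=\alpha(1-\frac1{2\delta})$ and $k_2=1+\frac1{2\delta}$. Here $\alpha\in(0,1]$, and $\delta$ bounds the norm on the Voronoi cell $\{z:\eta(z)\le1/2\}$. The least such bound is $\delta=1/(2c)$, where $c=\cos\theta$. For this $\delta$ and $\theta\le\pi/4$,
$$(1-k_1)\Big(1-\frac1{k_2}\Big)\ge\frac{c^2}{1+c}\ge1-c\ge k_1\tan^2\theta .$$
In this range that proposition is therefore true, with the standard meaning of SPR.

### 3.2. Global exponential stabilization with logarithmic levels

**Proposition 4.** *Assume (A2) and $k_2>0$, and let $\mathcal Q=\{0\}\cup\{\lambda^j:j\in\mathbb Z\}$ with $\lambda>1$. If (8) holds at*
$$\kappa_1=\frac2{\lambda+1}\quad\text{and}\quad\kappa_2=\frac{2\lambda}{\lambda+1},$$
*then the NAC loop of every plant satisfying (A0) and (A1) is GES. If (8) fails at either value and $k_2<\infty$, the loop of some such plant has an unbounded set of equilibria.*

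*Proof.* The level $0$ is nearest only to $\eta=0$. A level $q=\lambda^j$ is nearest to $\eta$ exactly when $(q/\lambda+q)/2\le\eta\le(q+\lambda q)/2$, that is, when $\kappa_1\eta\le q\le\kappa_2\eta$. Both equalities occur for every $j$. Apply Proposition 2 with $d=0$. ∎

**Remark 5.** For a positive real plant satisfying (A0), the stability conclusions of Propositions 3 and 4 hold for every $\mathcal U$ satisfying (A2) and every step size. To see this, choose $k_1>0$ small and $k_2<\infty$ large, so that (8) holds at the required values. On $\mathbb C_+$ we have $\|(I+k_1G)^{-1}\|\le1$. Hence $G_{k_1}=(I-(I+k_1G)^{-1})/k_1$ is stable and positive real. It is uniformly continuous on a slightly larger half-plane and $\mu>0$, so (A1) holds.

## 4. Illustrative Examples

**Example 1 (failure of [1, Theorem 1]).** Let $[k_1,k_2]=[1,3]$, so that $k=2$ and $r=1$. Take the plant (6) with
$$B=\tfrac12J,\qquad J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\Psi(y)=2y+4Jy .$$
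Assumption (A0) holds, and Lemma 2 gives (A1) because $r\|B\|=1/2$. Condition (4) holds because $\langle\Psi(y),y\rangle=2\|y\|^2$. Yet with $\Delta=0$ the closed loop is
$$\dot x=-x+\tfrac12J(-4Jx)=x .$$
Condition (4) leaves the component of $v$ orthogonal to $y$ unrestricted. Remark 1 of [1] accounts for this component by enlarging the radius $r$ to $r/c$ with $c\le1$, but the frequency hypothesis covers only the radius $r$.

**Example 2 (failure of [1, Propositions 2–4]).** Take
$$u_1=(1,0),\qquad u_{2,3}=(-1/2,\pm\sqrt3/2),$$
so that $\|z\|/2\le\eta(z)\le\|z\|$ and $\delta=1$. Let $[k_1,k_2]=[1/6,2]$, so that $k=13/12$ and $r=11/12$. Consider (6) with
$$B=\frac{12}{2117}\begin{bmatrix}167&90\\-90&167\end{bmatrix}.$$
Since $167^2+90^2=17\cdot2117$, we have $r^2\|B\|^2=2057/2117<1$. Thus (A0) holds, and by Lemma 2 the frequency hypothesis holds for every nondegenerate closed subinterval of $[1/6,2]$.

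The remaining hypothesis in [1] is
$$\alpha\kappa_1\|z\|^2\le\langle z,\phi(z)\rangle\le\kappa_2\|z\|^2 ,$$
whose middle term equals $q\eta$ by (7). We check it in the three cases, with ties between levels rounded up as in [1].

- *Proposition 2.* For uniform levels and $\eta\ge\lambda/2$, we have $2\eta/3\le q\le2\eta$. The hypothesis holds with $\alpha=1/4$, $\kappa_1=2/3$ and $\kappa_2=2$. The tested interval is $[1/6,2]$.
- *Proposition 3.* The bound is needed for $\|z\|\ge\delta\lambda=\lambda$. There $\eta\ge\lambda/2$ and $q\le\eta+\lambda/2\le3\|z\|/2$. The hypothesis holds with $\alpha=1/3$ and the prescribed values $\kappa_1=1/2$, $\kappa_2=3/2$. The tested interval is $[1/6,3/2]$.
- *Proposition 4.* The printed statement interchanges $2/(\lambda+1)$ and $2\lambda/(\lambda+1)$. This gives $k_2<1$, which is impossible because $\phi(u_1)=\{u_1\}$. With the order given in [1, Lemma 5], the hypothesis holds for all $z$ with $\alpha=1/4$. For $1<\lambda\le2$, the tested interval lies in $[1/6,2]$.

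Now put $z_0=(1,5/3)$. Since $\langle z_0,u_2\rangle=(5\sqrt3-3)/6<1$ and $\langle z_0,u_3\rangle<0$, we have $\phi(qz_0)=\{qu_1\}$ for every level $q>0$. Moreover,
$$B(kz_0-u_1)=\frac1{36}B\begin{bmatrix}3\\65\end{bmatrix}=\frac1{3\cdot2117}\begin{bmatrix}6351\\10585\end{bmatrix}=z_0 .$$
Hence $x=-qz_0$, $u=qu_1$ is an equilibrium for every level $q>0$. These equilibria form an unbounded set, so neither the uniform nor the logarithmic loop is practically stable. They lie in the interiors of quantization cells, so the conclusion does not depend on tie-breaking or on the notion of solution.

## 5. Conclusion

The weak sector condition cannot replace the classical one in the multivariable circle criterion, even for nearest-action maps. For controllable and observable plants, exponential ISS does follow from the classical condition with the usual frequency test, or from the weak condition when $G(I+k_1G)^{-1}$ is SPR. One integral inequality proves both statements. For nearest-action control with uniform or logarithmic levels, inequality (8) identifies exactly the valid tests with a finite positive upper gain. In particular, the exponential convergence sought in [1] holds for all minimal positive real plants.
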